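# A Short Proof of Second-Order Necessary Conditions for the Mayer Problem with Mixed Final Point Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short proof of Frankowska's second-order necessary condition for the Mayer problem with $C^2$ data, dynamics of at most linear growth, an arbitrary compact control set, and final point equalities and inequalities. The condition is of Fritz John type and concerns bounded critical directions that leave the control set at most quadratically. The proof applies Ekeland's principle once, on a thin tube of controls. It needs no inverse mapping, fixed point, separation or measurable selection theorem. It also shows that the constraint qualification of the original theorem can be dropped and that local optimality in $L^\infty$ suffices.**

## I. INTRODUCTION

This note concerns the Mayer problem

$$\text{Minimize}\quad \varphi(x(1)) \tag{1}$$

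$$g_i(x(1))\le 0,\quad i=1,\dots,r, \tag{2}$$

$$h_j(x(1))=0,\quad j=1,\dots,k, \tag{3}$$

$$\dot x(t)=f(x(t),u(t)),\quad x(0)=x_0,\quad u(t)\in U\ \text{ a.e.} \tag{4}$$

Throughout, $U\subset\mathbb R^m$ is nonempty and compact, and $x_0\in\mathbb R^n$ is fixed. The maps $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $\varphi,g_i,h_j:\mathbb R^n\to\mathbb R$ are of class $C^2$, and

$$\exists\,M>0:\quad |f(x,u)|\le M(1+|x|)\quad\forall\,(x,u)\in\mathbb R^n\times U. \tag{H}$$

Frankowska [7, Theorem 1] obtained a second-order necessary condition for measurable $L^1$-local minimizers of this problem. It has the form found in [10] for problems without equality constraints, and it assumes the constraint qualification (12) below. Her proof has three stages:

1. The constraints (3) are restored along second-order variations, using needle variations, an inverse mapping theorem on metric spaces [6] and a second-order linearization [12].
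2. Aumann's convexity theorem and a separation argument give the multipliers.
3. A measurable selection argument from [10] moves an infimum under the integral sign.

The inverse mapping approach is developed further in [9], [11]. Whether (12) can be omitted for general $U$ is left open in [7].

No such qualification is needed when $U$ is described by inequalities with independent active gradients [15], or when $U$ is convex [3]. The latter proof combines separation with Brouwer's theorem. Conditions along needle-type critical directions are given in [4]. The closest work in method is that of Ioffe [13], who treats strong minima by reducing the problem to unconstrained nonsmooth ones through Ekeland's principle, metric regularity and relaxation. For perturbation methods in second-order theory, see also [1].

We replace all three stages by a single approximate minimization. Given an optimal control $\bar u$ and a critical direction $u$, we apply Ekeland's principle to a penalty function on the controls lying within $\delta^{3/2}$ of $\bar u+\delta u$. This tube is wide enough to contain the second-order variations $\bar u+\delta u+O(\delta^2)$. It is also thin enough that the Lagrangian is affine on it up to $o(\delta^2)$. A first-order argument on the tube therefore gives the second-order condition, and no admissible variation has to be constructed. The only non-elementary tool is Ekeland's principle, on which [6] already rests.

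The penalty function, and the use of its normalized residual as a multiplier, are borrowed from classical proofs of the maximum principle; see [5], [2], [14]. The contribution here is the restriction to the tube and the ensuing passage to the limit.

Section II fixes the notation, and Section III states the results. Two Taylor estimates are derived in Section IV, and the proof is completed in Section V.

## II. PRELIMINARIES

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the $L^1$ and $L^\infty$ norms on $[0,1]$. We set $s^+=\max\{s,0\}$ and denote by $\mathrm d_U$ the distance to $U$.

A *control* is a measurable map $w:[0,1]\to U$. By (H) it has a unique trajectory $x_w$ solving (4). The pair $(x_w,w)$ is *admissible* if (2) and (3) hold. For $q\in\{1,\infty\}$, an admissible pair $(\bar x,\bar u)$ is an *$L^q$-local minimizer* if, for some $\varepsilon>0$, it minimizes (1) among the admissible pairs with $\|w-\bar u\|_q<\varepsilon$. Every $L^1$-local minimizer (called a weak local minimizer in [7]) is an $L^\infty$-local minimizer.

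For $\lambda=(\alpha,\beta)$ with $\alpha=(\alpha_0,\dots,\alpha_r)\in\mathbb R^{r+1}$ and $\beta\in\mathbb R^k$, put

$$\mathcal H(x,u,p)=\langle p,f(x,u)\rangle,\qquad l(x,\lambda)=\alpha_0\varphi(x)+\sum_{i=1}^r\alpha_ig_i(x)+\sum_{j=1}^k\beta_jh_j(x).$$

The *second-order adjacent set* to $U$ at $(a,u)\in U\times\mathbb R^m$ is

$$T^{\flat(2)}_U(a,u)=\{v\in\mathbb R^m:\ \mathrm d_U(a+\delta u+\delta^2v)=o(\delta^2)\ \text{ as }\delta\to0+\}.$$

The *Clarke tangent cone* $C_U(a)$ consists of those $\kappa$ such that, whenever $U\ni a_\nu\to a$ and $s_\nu\to0+$, there are $\kappa_\nu\to\kappa$ with $a_\nu+s_\nu\kappa_\nu\in U$.

We use the following weak form of the result in [5].

**Ekeland's principle.** *Let $(X,d)$ be a nonempty complete metric space, let $J:X\to\mathbb R$ be continuous and bounded below, and let $\delta>0$. Then some $w_\delta\in X$ satisfies $J(w_\delta)\le J(w)+\delta\, d(w,w_\delta)$ for all $w\in X$.*

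## III. MAIN RESULTS

Fix an admissible pair $(\bar x,\bar u)$. Put $K_i=\{x:g_i(x)\le0\}$ and $I_g=\{i:\bar x(1)\in\partial K_i\}$. Then $g_i(\bar x(1))=0$ for $i\in I_g$, while $\bar x(1)\in\operatorname{Int}K_i$ for the other indices.

The symbol $[t]$ means evaluation at $(\bar x(t),\bar u(t))$. For each $\lambda$, let $p_\lambda$ solve

$$-\dot p(t)=f_x[t]^*p(t)\ \text{ a.e.},\qquad p(1)=l_x(\bar x(1),\lambda), \tag{5}$$

and let $\mathcal H^\lambda(t,\cdot)=\mathcal H(\cdot,\cdot,p_\lambda(t))$. Its partial derivatives and its Hessian at $(\bar x(t),\bar u(t))$ are denoted by $\mathcal H^\lambda_x[t]$, $\mathcal H^\lambda_u[t]$ and $(\mathcal H^\lambda)''[t]$. They depend linearly on $\lambda$ and are essentially bounded in $t$.

The set of multipliers $\Lambda(\bar x,\bar u)$ consists of all $\lambda\neq0$ such that

$$\alpha\in\mathbb R^{r+1}_+,\qquad \alpha_i=0\quad\forall\, i\in\{1,\dots,r\}\setminus I_g, \tag{6}$$

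$$\mathcal H^\lambda_u[t]\kappa\ge0\quad\forall\,\kappa\in C_U(\bar u(t)),\ \text{ for a.e. }t. \tag{7}$$

In [7] the same multipliers are written as triples $(\alpha,\beta,p_\lambda)$.

The *critical cone* $\mathcal C(\bar x,\bar u)$ consists of the pairs $\xi=(y,u)\in W^{1,1}([0,1],\mathbb R^n)\times L^\infty([0,1],\mathbb R^m)$ such that

$$\dot y(t)=f_x[t]y(t)+f_u[t]u(t)\ \text{ a.e.},\qquad y(0)=0, \tag{8}$$

$$\varphi'(\bar x(1))y(1)\le0,\qquad g_i'(\bar x(1))y(1)\le0\ \ (i\in I_g),\qquad h'(\bar x(1))y(1)=0, \tag{9}$$

where $h=(h_1,\dots,h_k)$, and such that, for some $c\ge0$, $\delta_0>0$ and every $\delta\in[0,\delta_0]$,

$$\mathrm d_U(\bar u(t)+\delta u(t))\le c\delta^2\quad\text{a.e.} \tag{10}$$

The tangency of $u(t)$ to $U$, also required in [7], follows from (10). For such $\xi$, define

$$\Omega(\xi,\lambda)=y(1)^*l_{xx}(\bar x(1),\lambda)y(1)+\int_0^1\xi(t)^*(\mathcal H^\lambda)''[t]\,\xi(t)\,dt,$$

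$$\Upsilon_\lambda(t)=\inf\big\{\mathcal H_u^\lambda[t]v:\ v\in T_U^{\flat(2)}(\bar u(t),u(t))\big\},\qquad \inf\emptyset=+\infty.$$

Finally, $V^2(\bar u,u)$ is the set of measurable $v$ such that $v(t)\in T_U^{\flat(2)}(\bar u(t),u(t))$ a.e. and $f_u[\cdot]v(\cdot)$ is integrable.

**Theorem 1.** *Let $U$ be compact, let the data be $C^2$, and assume (H). Let $(\bar x,\bar u)$ be an $L^\infty$-local minimizer and $\xi=(y,u)\in\mathcal C(\bar x,\bar u)$. Then there is $\lambda\in\Lambda(\bar x,\bar u)$ such that $\Upsilon_\lambda$ is measurable, is bounded below by an integrable function, and satisfies*

$$\frac12\,\Omega(\xi,\lambda)+\int_0^1\Upsilon_\lambda(t)\,dt\ \ge\ 0. \tag{11}$$

*If $V^2(\bar u,u)\ne\emptyset$, then $\Upsilon_\lambda$ is integrable.*

*Remark 1.* (a) Theorem 1 of [7] gives the same conclusion, including integrability, under three stronger hypotheses: the minimizer is $L^1$-local, $V^2(\bar u,u)$ contains an essentially bounded function, and

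$$0\in\operatorname{Int}\,h'(\bar x(1))\big(R^L(1)\big). \tag{12}$$

Here $R^L(1)$ is the reachable set at time 1 of $\dot y\in f_x[t]y+f(\bar x(t),U)-f[t]$, $y(0)=0$. Thus Theorem 1 contains that result and shows that (12) can be omitted.

(b) As in [7, Theorem 1], the multiplier may depend on $\xi$, and $\alpha_0$ may vanish.

The next example shows that (11) can be informative when $h'(\bar x(1))$ is surjective but (12) fails, the case singled out at the end of [7].

*Example 1.* Let $\sigma>0$ and $U=\{u\in\mathbb R^2:u_1^2\le u_2\le1\}$. Minimize $-x_1(1)$ subject to

$$\dot x_1=u_1,\qquad \dot x_2=u_2-\sigma\sin^2x_1,\qquad x(0)=0,\qquad x_2(1)=0.$$

At $(\bar x,\bar u)=(0,0)$ we have $h'(0)(R^L(1))=[0,1]$, so (12) fails. Since $p_\lambda\equiv(-\alpha_0,\beta)$ and $C_U(0)=\mathbb R\times\mathbb R_+$, the multipliers are given by $\alpha_0=0$, $\beta>0$, whatever the value of $\sigma$.

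The pair $y=(\sin(\pi t/2),0)$, $u=\dot y$ is critical, and $T_U^{\flat(2)}(0,u(t))=\{v:v_2\ge u_1(t)^2\}$. Hence (11) reads

$$\int_0^1(\dot y_1^2-\sigma y_1^2)\,dt\ge0,\qquad\text{that is,}\qquad \sigma\le\pi^2/4.$$

So $(0,0)$ is not a local minimizer when $\sigma>\pi^2/4$. This threshold is sharp. If $\sigma<\pi^2/4$, every admissible pair satisfies $0=x_2(1)\ge\int_0^1(\dot x_1^2-\sigma x_1^2)\,dt$. Wirtinger's inequality then forces $x_1\equiv0$, so $(0,0)$ is optimal.

## IV. ESTIMATES ON A TUBE OF CONTROLS

By (H) and Gronwall's lemma, all trajectories lie in a fixed closed ball $B$. On the compact convex set $B\times\operatorname{co}U$, the data and their first two derivatives are bounded and uniformly continuous. A second use of Gronwall's lemma gives, for any two controls,

$$\|x_{w_2}-x_{w_1}\|_\infty\le C\|w_2-w_1\|_1. \tag{13}$$

Consequently the map

$$F(w)=(\varphi,g_1,\dots,g_r,h)(x_w(1))$$

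is Lipschitz in the $L^1$ distance. Note that $\langle\lambda,F(w)\rangle=l(x_w(1),\lambda)$.

Fix $\xi=(y,u)\in\mathcal C(\bar x,\bar u)$. For $0<\delta\le\min\{\delta_0,1\}$ with $c<\delta^{-1/2}$, define the tube

$$W_\delta=\{\text{controls } w:\ \|w-\bar u-\delta u\|_\infty\le\delta^{3/2}\}.$$

It is closed in $L^1$, because $L^1$-convergent sequences have a.e. convergent subsequences. Hence it is complete in the $L^1$ distance.

It is also nonempty. Fix a dense sequence $(e_i)$ in $U$, and let $w(t)$ be the first $e_i$ with $|e_i-\bar u(t)-\delta u(t)|<\delta^{3/2}$. By (10), this defines a control in $W_\delta$.

From now on, the constants $C>0$ and the symbols $O(\cdot)$, $o(\cdot)$ are uniform in a.e. $t$, in the controls from $W_\delta$ and in the unit vectors $\lambda$. The constants do not depend on $\delta$.

**Lemma 1.** *For $|\lambda|=1$ and $w,w_1,w_2\in W_\delta$,*

$$\Big|\langle\lambda,F(w_2)-F(w_1)\rangle-\int_0^1\mathcal H_u^\lambda[t](w_2-w_1)\,dt\Big|\le C\delta\,\|w_2-w_1\|_1, \tag{14}$$

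$$\langle\lambda,F(w)-F(\bar u)\rangle=\int_0^1\mathcal H^\lambda_u[t](w-\bar u)\,dt+\frac{\delta^2}2\,\Omega(\xi,\lambda)+o(\delta^2). \tag{15}$$

*Proof.* Write $z_w=(x_w,w)$ and $\bar z=(\bar x,\bar u)$. By (13), $\|z_w-\bar z\|_\infty=O(\delta)$ for $w\in W_\delta$. For any two controls $w_1,w_2$, put $\Delta x=x_{w_2}-x_{w_1}$. Integrating the derivative of $\langle p_\lambda,\Delta x\rangle$ and using (5), we get

$$\langle p_\lambda(1),\Delta x(1)\rangle=\int_0^1\Big(\mathcal H^\lambda(t,z_{w_2})-\mathcal H^\lambda(t,z_{w_1})-\mathcal H^\lambda_x[t]\Delta x\Big)dt. \tag{16}$$

If $w_1,w_2\in W_\delta$, the segment from $z_{w_1}(t)$ to $z_{w_2}(t)$ lies within $O(\delta)$ of $\bar z(t)$. By the mean value theorem, the integrand in (16) equals

$$\mathcal H^\lambda_u[t](w_2-w_1)+O(\delta)\big(|\Delta x|+|w_2-w_1|\big).$$

For the same reason, the left side of (16) equals $\langle\lambda,F(w_2)-F(w_1)\rangle+O(\delta)|\Delta x(1)|$. Together with (13), this gives (14).

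Next, by (4) and (8), the function $\eta=x_w-\bar x-\delta y$ satisfies

$$\dot\eta=f_x[t]\eta+f_u[t](w-\bar u-\delta u)+O(\delta^2),\qquad\eta(0)=0.$$

Gronwall's lemma gives $\|\eta\|_\infty=O(\delta^{3/2})$, so $z_w-\bar z=\delta\xi+O(\delta^{3/2})$. Now take $w_1=\bar u$ and $w_2=w$ in (16). By Taylor's formula, the integrand equals

$$\mathcal H_u^\lambda[t](w-\bar u)+\frac{\delta^2}2\,\xi^*(\mathcal H^\lambda)''[t]\,\xi+o(\delta^2),$$

and the left side equals

$$\langle\lambda,F(w)-F(\bar u)\rangle-\frac{\delta^2}2\,y(1)^*l_{xx}(\bar x(1),\lambda)y(1)+o(\delta^2).$$

This proves (15). ∎

## V. PROOF OF THE MAIN RESULT

Subtracting a constant from $\varphi$, we may assume that $\varphi(\bar x(1))=0$.

**Step 1: approximate multipliers.** For $w\in W_\delta$, put

$$P(w)=\big((\varphi+\delta^3)^+,\,g_1^+,\dots,g_r^+,\,h\big)(x_w(1)),\qquad J(w)=|P(w)|.$$

For small $\delta$ we have $J>0$ on $W_\delta$. Indeed, a zero of $J$ would be an admissible control with negative cost at $L^\infty$ distance $O(\delta)$ from $\bar u$. Since $J$ is continuous, Ekeland's principle provides $w_\delta\in W_\delta$ with

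$$J(w)-J(w_\delta)\ge-\delta\|w-w_\delta\|_1\qquad\forall\,w\in W_\delta. \tag{17}$$

Define

$$\lambda_\delta=\frac{P(w_\delta)}{J(w_\delta)},\qquad \theta_\delta(t)=\frac1{\delta^2}\,\mathcal H_u^{\lambda_\delta}[t]\big(w_\delta(t)-\bar u(t)-\delta u(t)\big).$$

The unit vector $\lambda_\delta$ satisfies (6) for small $\delta$, because $x_{w_\delta}(1)\in K_i$ whenever $\bar x(1)\in\operatorname{Int}K_i$. We shall bound $\int\theta_\delta$ from below and $\theta_\delta(t)$ from above.

**Step 2: the lower bound.** Since $s^+s=(s^+)^2$, we have

$$\langle\lambda_\delta,F(w_\delta)+(\delta^3,0,\dots,0)\rangle=J(w_\delta)>0,$$

and so $\langle\lambda_\delta,F(w_\delta)\rangle\ge-\delta^3$. Also $\langle\lambda_\delta,F(\bar u)\rangle=0$ by (6). Moreover, (5), (8), (6) and (9) give

$$\int_0^1\mathcal H_u^{\lambda_\delta}[t]u(t)\,dt=\langle p_{\lambda_\delta}(1),y(1)\rangle=l_x(\bar x(1),\lambda_\delta)y(1)\le0.$$

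Inserting these three facts in (15) with $w=w_\delta$ and dividing by $\delta^2$, we obtain

$$\frac12\,\Omega(\xi,\lambda_\delta)+\int_0^1\theta_\delta(t)\,dt\ \ge\ o(1). \tag{18}$$

**Step 3: the upper bound.** Let $w\in W_\delta$ and $b=F(w)-F(w_\delta)$. Apply the inequality $(s+s')^+\le|s^++s'|$ to the first $r+1$ coordinates, and then the inequality $\sqrt{A^2+s}\le A+s/(2A)$ with $A=J(w_\delta)$. This gives

$$J(w)\le|P(w_\delta)+b|\le J(w_\delta)+\langle\lambda_\delta,b\rangle+\frac{|b|^2}{2J(w_\delta)}.$$

Combining this with (17), (14) and the Lipschitz continuity of $F$, we find $C_1>0$, independent of $\delta$ and $w$, such that

$$\int_0^1\mathcal H_u^{\lambda_\delta}[t](w-w_\delta)\,dt\ge-C_1\delta\|w-w_\delta\|_1-\frac{C_1}{J(w_\delta)}\|w-w_\delta\|_1^2. \tag{19}$$

We claim that, for a.e. $t$,

$$\mathcal H_u^{\lambda_\delta}[t](a-w_\delta(t))\ge-3C_1\delta^{5/2}\qquad\forall\,a\in U\ \text{ with }\ |a-\bar u(t)-\delta u(t)|<\delta^{3/2}.$$

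For each $t$, the points $a$ violating the claim form a relatively open subset of $U$. So if the claim is false, a single point $e_i$ of the dense sequence violates it on a set of positive measure. Let $E$ be a subset of that set with measure $\mu>0$, and set $w=e_i$ on $E$ and $w=w_\delta$ elsewhere. Then $w\in W_\delta$ and $\|w-w_\delta\|_1\le2\delta^{3/2}\mu$. Hence (19) yields

$$-3C_1\delta^{5/2}\mu\ \ge\ -2C_1\delta^{5/2}\mu-\frac{4C_1\delta^3}{J(w_\delta)}\,\mu^2.$$

With $\delta$ fixed, this is false for small $\mu$, which proves the claim. Writing $a=\bar u(t)+\delta u(t)+\delta^2v$, we conclude that for a.e. $t$,

$$\theta_\delta(t)\le\mathcal H_u^{\lambda_\delta}[t]v+3C_1\delta^{1/2}\quad\text{whenever }\ \bar u(t)+\delta u(t)+\delta^2v\in U,\ \ |v|<\delta^{-1/2}. \tag{20}$$

**Step 4: passage to the limit.** Choose $\delta_\nu\to0+$ such that $\lambda_{\delta_\nu}\to\lambda$. Then $|\lambda|=1$ and $\lambda$ satisfies (6). By (10), for a.e. $t$ there are vectors $b_\nu$, depending on $t$, with

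$$|b_\nu|\le c,\qquad a_\nu:=\bar u(t)+\delta_\nu u(t)+\delta_\nu^2b_\nu\in U.$$

Taking $v=b_\nu$ in (20) shows that the functions $\theta_{\delta_\nu}$ are bounded above by a common constant. By Fatou's lemma and (18), the function $\theta=\limsup_\nu\theta_{\delta_\nu}$ satisfies

$$\frac12\,\Omega(\xi,\lambda)+\int_0^1\theta(t)\,dt\ge0. \tag{21}$$

Since $\theta$ is also bounded above, it is integrable.

Fix $t$ outside a null set, so that $\theta(t)$ is finite, the $b_\nu$ exist, and (20) holds for every $\delta_\nu$.

If $v\in T_U^{\flat(2)}(\bar u(t),u(t))$, there are $v_\nu\to v$ with $\bar u(t)+\delta_\nu u(t)+\delta_\nu^2v_\nu\in U$. Then (20) gives $\theta(t)\le\mathcal H^\lambda_u[t]v$. Therefore

$$\theta(t)\le\Upsilon_\lambda(t). \tag{22}$$

To obtain (7), we adapt the observation of [8] that Clarke tangents may be added to second-order tangents. Let $\kappa\in C_U(\bar u(t))$. Since $a_\nu\to\bar u(t)$, there are $\kappa_\nu\to\kappa$ with $a_\nu+\delta_\nu^2\kappa_\nu\in U$. Using (20) with $v=b_\nu+\kappa_\nu$, we get

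$$\theta(t)\le c\,|\mathcal H_u^\lambda[t]|+\mathcal H_u^\lambda[t]\kappa.$$

As $C_U(\bar u(t))$ is a cone and $\theta(t)$ is finite, this forces $\mathcal H^\lambda_u[t]\kappa\ge0$. Hence $\lambda\in\Lambda(\bar x,\bar u)$.

**Step 5: measurability.** Put

$$\rho(t,v)=\limsup_{\delta\to0+}\ \delta^{-2}\,\mathrm d_U\big(\bar u(t)+\delta u(t)+\delta^2v\big).$$

By continuity in $\delta$, it suffices to use rational $\delta$, so $\rho(\cdot,v)$ is measurable. For a.e. $t$, the function $\rho(t,\cdot)$ is finite by (10). It is nonnegative and 1-Lipschitz, and its zero set is $T_U^{\flat(2)}(\bar u(t),u(t))$. For such $t$,

$$\Upsilon_\lambda(t)=\inf_{R\ge1}\ \sup_{N\ge1}\ \inf_{v\in\mathbb Q^m,\ |v|<R}\big(\mathcal H_u^\lambda[t]v+N\rho(t,v)\big),$$

where $R$ and $N$ range over the integers. Indeed, the innermost infimum is a minimum over the compact ball $|v|\le R$. As $N\to\infty$, it increases to the minimum of $\mathcal H^\lambda_u[t]v$ over the zeros of $\rho(t,\cdot)$ in that ball, or to $+\infty$ if there are none. Thus $\Upsilon_\lambda$ is measurable.

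Now (21) and (22) give (11), with $\theta$ as the integrable lower bound. Finally, if $v\in V^2(\bar u,u)$, then $\Upsilon_\lambda(t)\le\langle p_\lambda(t),f_u[t]v(t)\rangle$ a.e., so $\Upsilon_\lambda$ is integrable. ∎

## VI. CONCLUSIONS

For problem (1)–(4) with $C^2$ data, compact $U$ and the growth bound (H), the second-order condition of [7] follows from two Taylor estimates, Ekeland's principle on the tube $W_\delta$, and Fatou's lemma. Equalities and inequalities are treated together. Because feasibility is never restored, the qualification (12) plays no role. Because all comparison controls are uniformly close to $\bar u$, local optimality in $L^\infty$ is enough. Pure state constraints and infinite-dimensional systems are not covered here.
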